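\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\mathbf r}
\newcommand{\bd}{\mathbf d}
\newcommand{\lo}{\mathrm L}
\newcommand{\hi}{\mathrm H}

\title{Conjugate Gradients and Lanczos in Finite Precision:\\
Either Method Can Need Superpolynomially\\ More Steps Than the Other}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conjugate Gradient (CG) method and the Lanczos--Galerkin method produce
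the same iterates in exact arithmetic. We prove that in floating-point
arithmetic neither iteration count is bounded by a polynomial in the other.
This holds for positive definite systems on which the product of unit
roundoff and condition number is as small as we please. In each example, the
faster method is fast for every right-hand side and every pattern of rounding
errors. On a matrix of order four, Lanczos reaches a prescribed tolerance
within five steps, while round-to-nearest CG stagnates for a number of steps
proportional to the precision, for at least $99\%$ of right-hand sides. With
$O(m^3)$ bits and a fixed tolerance, a second family needs $O(m\log m)$
Lanczos steps and, for an explicit right-hand side, more than $2^m$ CG steps.
In the opposite direction, there are diagonal matrices on which CG needs at
most $10m^2+3$ steps, while Lanczos needs at least $2^m$ steps for $99\%$ of
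right-hand sides under every faithful rounding rule. The results assume a zero
initial guess, an unbounded exponent range, and sufficiently high precision.
The condition numbers grow in proportion to the reciprocal of the unit
roundoff.
\end{abstract}

\section{Introduction}

Let $A\in\R^{N\times N}$ be symmetric positive definite and let $b\ne0$. The
$j$th Galerkin approximation to the solution of $Ax=b$ is the vector in
\[
 \mathcal K_j(A,b)=\operatorname{span}\{b,Ab,\ldots,A^{j-1}b\}
\]
whose residual is orthogonal to this space. There are two classical ways to
compute it. The Lanczos recurrence builds an orthonormal basis $V_j$ and a
symmetric tridiagonal matrix $T_j$ with
\[
 AV_j=V_jT_j+\beta_{j+1}v_{j+1}e_j^T,
\]
and the approximation is $V_jy$, where $T_jy=\|b\|e_1$. The CG method
\cite{HS} obtains the same vector from two coupled two-term recurrences, which
carry a triangular factorization of $T_j$ \cite{PS75}. Throughout, $\|\cdot\|$
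is the Euclidean or spectral norm, $\kappa$ is the spectral condition number of
$A$, and $u$ is the unit roundoff.

Rounding destroys this identity, but the two computed convergence curves are
usually hard to tell apart. Problem~2.16 of the Simons workshop report
\cite{Simons}, in the section written by Chen and Greenbaum, asks for a proof
that the two algorithms do or do not behave similarly on positive definite
systems in finite precision.

The existing theory describes what the methods have in common. Building on
Paige's local error analysis \cite{Paige}, Greenbaum showed that a perturbed
recurrence behaves like an exact one for a larger matrix with eigenvalues in
small intervals around those of $A$ \cite{Greenbaum}. This model accounts for
observed convergence delays \cite{GS,Strakos,Notay,MS}. It has recently been
simplified and extended by Chen, Sinha, and Knyazev \cite{Chen,Sinha,Knyazev}.
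Musco, Musco, and Sidford found graded spectra on which every polynomial that
is small on the intervals has high degree \cite{MMS}. Their lower bound
concerns the model and does not apply to a computed iteration.

Less is known about the differences. Gutknecht and Strako\v{s} compared the
attainable accuracy of two-term and three-term recurrences \cite{GutS}.
Greenbaum, Liu, and Chen related observed differences between CG variants to
the sizes of their local errors \cite{GLC}. \v{S}imonov\'a and Tich\'y
identified structured inputs on which Lanczos makes no rounding errors, and
compared it with CG there \cite{ST}. The closest result, and our starting
point, is Sinha's exact rounding example \cite[Theorem~3]{Sinha}. On a system
of order two, CG finds the solution at step four, whereas the projected Lanczos
system at step two is inconsistent. That example has $\kappa\ge16/u^2$ and uses
one right-hand side. It leaves open whether the iteration counts are comparable
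when $u\kappa$ is small.

We show that they are not comparable in either direction. Fix a small tolerance
$\tau$ for the relative true residual. All our matrices satisfy
$u\kappa\le\tau$. In each case, the faster method reaches the tolerance for
every right-hand side and for all errors allowed by the standard model of
arithmetic. Its advantage is therefore a property of the matrix and the
algorithm, and does not depend on a fortunate rounding.

Theorem~\ref{thm:four} gives a matrix of order four on which Lanczos needs at
most five steps. For $99\%$ of right-hand sides, round-to-nearest CG needs a
number of steps proportional to the precision $p$. Thus no function of the
Lanczos count and the tolerance bounds the CG count. Theorem~\ref{thm:exp}
shows that the delay can also exceed every power of $p$. With $p=O(m^3)$,
Lanczos needs $O(m\log m)$ steps, and CG needs more than $2^m$ for an explicit
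right-hand side. Theorem~\ref{thm:diag} reverses the roles. On a diagonal
matrix, CG needs at most $10m^2+3$ steps, and Lanczos needs at least $2^m$ for
$99\%$ of right-hand sides.

The two directions have different causes. During a residual peak, the CG search
direction is dominated by eigenvectors of small eigenvalues. A product error of
size $u\|A\|$ can then change the step length by a relative amount $u\kappa$,
and this blurs the \emph{large} eigenvalues. Lanczos subtracts a shift that may
be of size $\|A\|$ in every coordinate. This blurs the \emph{small}
eigenvalues, even for a diagonal matrix. The difficulty in a lower bound is
that later rounding errors might undo the effect of an early one. We follow a
quantity that the exact recurrence conserves, and arrange that one early error
changes it by much more than all the later errors together.

The results are asymptotic. In all three families, $\kappa$ is a small multiple
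of $1/u$, and Theorems~\ref{thm:four} and~\ref{thm:diag} require a precision
that is sufficiently large in terms of the other parameters.

\section{Floating-point model and algorithms}

We use binary numbers with $p$ significand bits and an unbounded exponent, and
put $u=2^{-p}$. A computation is \emph{admissible} if each scalar operation has
relative error at most $2u$. It is \emph{faithful} if each operation returns the
exact result when that is representable, and otherwise one of its two
representable neighbors. Rounding to nearest, always with ties to even, is
faithful, and faithful computations are admissible. Sums are accumulated from
left to right, and products are rounded before they are added. We use
Sterbenz's lemma \cite[Sec.~2.5]{Higham}: if the ratio of two representable
numbers lies in $[1/2,2]$, their difference is representable.

Both algorithms have the evaluation order used in \cite{Sinha}. CG starts from
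$x_0=0$ and $r_0=p_0=b$, and computes
\begin{equation}
\begin{aligned}
 q_j&=\fl(Ap_j),&
 a_j&=\fl\bigl(\langle r_j,r_j\rangle/\langle q_j,p_j\rangle\bigr),\\
 x_{j+1}&=\fl(x_j+a_jp_j),&
 r_{j+1}&=\fl(r_j-a_jq_j),\\
 b^{\rm cg}_{j+1}&=\fl\bigl(\langle r_{j+1},r_{j+1}\rangle/\langle r_j,r_j\rangle\bigr),&
 p_{j+1}&=\fl(r_{j+1}+b^{\rm cg}_{j+1}p_j).
\end{aligned}
\label{eq:cg}
\end{equation}
It ends if a stored residual vanishes. Lanczos starts from $v_0=0$,
$\beta_1=\fl(\|b\|)$, and $v_1=\fl(b/\beta_1)$, and computes
\begin{equation}
\begin{gathered}
 w_j=\fl(Av_j-\beta_jv_{j-1}),\qquad
 \alpha_j=\fl(\langle v_j,w_j\rangle),\qquad
 z_j=\fl(w_j-\alpha_jv_j),\\
 \beta_{j+1}=\fl(\|z_j\|),\qquad v_{j+1}=\fl(z_j/\beta_{j+1}).
\end{gathered}
\label{eq:lanczos}
\end{equation}
It ends if $\beta_{j+1}=0$. The Lanczos--Galerkin iterate is $x_j=\fl(V_jy)$,
where
\begin{equation}
 (T_j+E)y=\beta_1e_1,\qquad |E|\le10u|T_j|
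 \label{eq:solve}
\end{equation}
entrywise, and $x_0=0$. Our statements hold for every such $E$. This covers an
exact solve and the usual elimination for a positive definite tridiagonal
matrix \cite[Sec.~9.6]{Higham}.

Accuracy is measured in exact arithmetic by
\[
 \res(x)=\frac{\|b-Ax\|}{\|b\|},\qquad
 \err(x)=\frac{\|x-A^{-1}b\|_A}{\|A^{-1}b\|_A},\qquad
 \|x\|_A=(x^TAx)^{1/2}.
\]
A \emph{random right-hand side} is obtained by rounding to nearest a vector
$\xi$ uniformly distributed on the unit sphere. The letters $c$ and $C$ denote
positive constants that may change between occurrences, and $f\asymp g$ means
$cg\le f\le Cg$.

\section{Spectral bounds for every right-hand side}

The upper bounds come from an enlarged exact problem. Given coefficients
$\alpha_j$ and $\beta_{j+1}>0$, define
\begin{equation}
 P_{-1}=0,\qquad P_0=1,\qquad
 \beta_{j+1}P_j(\lambda)=(\lambda-\alpha_j)P_{j-1}(\lambda)-\beta_jP_{j-2}(\lambda).
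 \label{eq:poly}
\end{equation}
The roots of $P_j$ are the eigenvalues of $T_j$. We use Greenbaum's theorem in
the following form, due to Sinha and based on a construction of Chen
\cite{Chen}.

\begin{lemma}[An enlarged exact recurrence]
\label{lem:model}
Let $A$ be symmetric, let $v_0=0$, and let $v_1,\ldots,v_{k+1}$ be unit vectors.
Suppose that, for $1\le j\le k$,
\[
 \|Av_j-\beta_jv_{j-1}-\alpha_jv_j-\beta_{j+1}v_{j+1}\|\le\varepsilon,
 \qquad |\beta_{j+1}v_j^Tv_{j+1}|\le\varepsilon .
\]
There are a symmetric $\widehat A$ with
$\|\widehat A-I_{k+1}\otimes A\|\le36(k+1)^3\varepsilon$ and orthonormal vectors
$\widehat v_1,\ldots,\widehat v_{k+1}$, with $\widehat v_1=\col(v_1,0,\ldots,0)$,
that satisfy the same $k$ recurrences exactly. If $\beta_2,\ldots,\beta_{k+1}>0$,
then $\widehat v_{j+1}=P_j(\widehat A)\widehat v_1$, and every polynomial $f$ of
degree at most $k$ with $f(0)=1$ satisfies
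\begin{equation}
 \Bigl(\max_{0\le j\le k}|P_j(0)|\Bigr)^{-1}
 \le\sqrt{k+1}\max_{\lambda\in\spec\widehat A}|f(\lambda)|.
 \label{eq:min}
\end{equation}
\end{lemma}

\begin{proof}
Append one step of \eqref{eq:lanczos} in exact arithmetic, and apply
\cite[Theorem~6]{Sinha} to the $k+1$ steps with all block sizes equal to one. In
its notation, $e\le\sqrt{k+1}\,\varepsilon$ and $\zeta\le2\varepsilon$, which
gives the stated norm bound. For \eqref{eq:min}, expand $f=\sum_jf_jP_j$. Then
$\sum_jf_j^2=\|f(\widehat A)\widehat v_1\|^2$, and the Cauchy--Schwarz
inequality applies to $1=\sum_jf_jP_j(0)$.
\end{proof}

\begin{lemma}[Lanczos on a positive definite matrix]
\label{lem:lan}
There is an absolute constant $C_0$ with the following property. Put
$\Theta=(2Nk)^{C_0}$ and suppose $\Theta u\kappa\le1/2$. The first $k$ steps of
an admissible Lanczos computation have a model as in Lemma~\ref{lem:model} with
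$\|\widehat A-I\otimes A\|\le\Theta u\|A\|$. For $j\le k$, the matrix $T_j$ is
positive definite and
\begin{equation}
 \frac{b-Ax_j}{\|b\|}=\frac{1+\epsilon_j}{P_j(0)}\,v_{j+1}+g_j,
 \qquad |\epsilon_j|,\ \|g_j\|\le\Theta u\kappa .
 \label{eq:lanres}
\end{equation}
The first term is omitted if the recurrence ends at step $j$. Hence, for $f$ as
in Lemma~\ref{lem:model},
\begin{equation}
 \min_{j\le k}\res(x_j)\le
 2\sqrt{k+1}\max_{\dist(\lambda,\spec A)\le\Theta u\|A\|}|f(\lambda)|+\Theta u\kappa .
 \label{eq:lanbound}
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $O(\cdot)$ hides fixed powers of $N$ and $k$. Paige's local
analysis \cite{Paige} gives $\|v_j\|=1+O(u)$ and, after exact normalization, the
hypotheses of Lemma~\ref{lem:model} with $\varepsilon=O(u\|A\|)$. Since $T_j$ is
a compression of $\widehat A$, its eigenvalues are at least
$\lambda_{\min}(A)/2$. Thus $\|y\|=O(\|b\|/\lambda_{\min}(A))$ in
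\eqref{eq:solve}. Multiplying the perturbed recurrence by $y$ gives
\[
 b-Ax_j=-\beta_{j+1}(e_j^Ty)v_{j+1}+O(u\kappa\|b\|).
\]
By Cramer's rule, $e_j^Ty$ is $(-1)^{j-1}\beta_1$ times the product of the
subdiagonal entries of $T_j+E$, divided by
$\det(T_j+E)=(1+O(u\kappa))\det T_j$. Also
$P_j(0)=(-1)^j\det T_j/(\beta_2\cdots\beta_{j+1})$. This proves
\eqref{eq:lanres}, and \eqref{eq:min} then gives \eqref{eq:lanbound}.
\end{proof}

For diagonal matrices, CG obeys a bound with much shorter intervals around the
small eigenvalues. The proof uses the classical relation between CG and
bidiagonalization \cite{PS82}.

\begin{lemma}[CG on a diagonal matrix]
\label{lem:cgdiag}
Let $A$ be diagonal and positive definite. There is $C=C(N,k)$ such that, if
$Cu\sqrt\kappa\le1$, no admissible CG computation meets a zero divisor in its
first $k$ steps, and
\[
 \min_{j\le k}\res(x_j)\le
 C\max\bigl\{|f(t^2)|:\dist(t,\spec A^{1/2})\le Cu\|A\|^{1/2}\bigr\}+Cu\sqrt\kappa
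\]
for every polynomial $f$ of degree at most $k$ with $f(0)=1$.
\end{lemma}

\begin{proof}
Put $M=A^{1/2}$, $\delta_0=0$, and
\[
 \widetilde r_j=\frac{(-1)^jr_j}{\|r_j\|},\qquad
 \widetilde p_j=\frac{(-1)^jMp_j}{\|Mp_j\|},\qquad
 \gamma_j=\frac{\|Mp_j\|}{\|r_j\|},\qquad
 \delta_{j+1}=\gamma_j\frac{\|r_{j+1}\|}{\|r_j\|}.
\]
Every inner product in \eqref{eq:cg} has nonnegative terms, so
$a_j=\gamma_j^{-2}(1+O(u))$ and
$b^{\rm cg}_{j+1}=(\delta_{j+1}/\gamma_j)^2(1+O(u))$. The error in a vector
update is bounded componentwise by $O(u)$ times the sum of the absolute values
of any two of its three terms. Multiplication by a diagonal matrix preserves
such bounds. Therefore
\begin{equation}
\begin{aligned}
 M\widetilde r_j&=\delta_j\widetilde p_{j-1}+\gamma_j\widetilde p_j+O(u(\delta_j+\gamma_j)),\\
 M\widetilde p_j&=\gamma_j\widetilde r_j+\delta_{j+1}\widetilde r_{j+1}+O(u(\gamma_j+\delta_{j+1})).
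\end{aligned}
\label{eq:gk}
\end{equation}
Induction gives $\gamma_j,\delta_j=O(\|M\|)$, so $\|p_j\|=O(\sqrt\kappa\|r_j\|)$.
Take the inner product of the residual update with $p_j$, and that of the
direction update with $r_{j+1}$. A second induction gives
\[
 \langle r_{j+1},p_j\rangle=O(u\sqrt\kappa)\|r_j\|^2,\qquad
 \langle r_{j+1},p_{j+1}\rangle=(1+O(u\sqrt\kappa))\|r_{j+1}\|^2 .
\]
Thus $p_j\ne0$ when $r_j\ne0$. Moreover,
$a_j\langle p_j,Ap_j\rangle\le2\langle r_j,p_j\rangle$, which implies
$\|r_{j+1}\|_{A^{-1}}\le(1+O(u))\|r_j\|_{A^{-1}}$. Hence
$\|r_j\|=O(\sqrt\kappa\|b\|)$. Summing the componentwise errors in the updates
of $Ax_j$ and $r_j$ now gives $b-Ax_j-r_j=O(u\sqrt\kappa\|b\|)$. This settles
the case in which a stored residual vanishes.

Otherwise, \eqref{eq:gk} is a recurrence of $2k$ steps, with zero diagonal
coefficients, for the matrix
$\left[\begin{smallmatrix}0&M\\M&0\end{smallmatrix}\right]$ and the vectors
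$\col(\widetilde r_0,0),\col(0,\widetilde p_0),\col(\widetilde r_1,0),\ldots$.
Consecutive vectors are exactly orthogonal. The polynomials \eqref{eq:poly}
satisfy $|P_{2j}(0)|=\|b\|/\|r_j\|$ and $P_{2j+1}(0)=0$. Apply \eqref{eq:min} to
$f(t^2)$.
\end{proof}

\section{Systems on which CG is slower}

\subsection{The CG recurrence during a residual peak}

Let $A$ be block diagonal with blocks of order at most two. Suppose its
eigenvalues lie in $[\mu,3]$, where $u\le\mu/100$. Split $\R^N$ into two
orthogonal invariant subspaces, called low and high, and suppose that the low
eigenvalues lie in $[\mu,2\mu]$. Superscripts $\lo$ and $\hi$ denote the
corresponding components.

Consider round-to-nearest CG from an index $i$ at which $r_i$ and $p_i^\lo$ are
nonzero. Put $\pi_i=\|r_i\|^2$, $\pi_j=b_j^{\rm cg}\pi_{j-1}$ for $j>i$, and
$\vartheta=\|p_i^\lo\|/\pi_i$. Define
\[
 \ell_j=\frac{p_j^\lo}{\vartheta\pi_j},\quad
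 \bd_j=\frac{p_j^\hi}{\sqrt\mu\,\vartheta\pi_j},\quad
 \br_j=\sqrt\mu\,\vartheta r_j^\hi,\quad
 \sigma_j=\frac{\langle q_j^\lo,p_j^\lo\rangle}{\mu\vartheta^2\pi_j^2},\quad
 t_j=\frac1{\sigma_j+\bd_j^TA\bd_j}.
\]
Given $L\ge2$, the symbol $O_*$ denotes a quantity of norm at most $L^C\sqrt\mu$,
with $C$ absolute. The next lemma says that the low direction is frozen during a
peak. It influences the high components only through the numbers $\sigma_j$,
which contain the rounding errors of the product.

\begin{lemma}[Reduced recurrence]
\label{lem:peak}
There is an absolute $c_0>0$ with the following property. Suppose that
$L\le\mu^{-c_0}$, that $N$, $J$, $\vartheta\|r_i\|$, $\vartheta\|x_i\|$, and
$\|\bd_i\|$ are at most $L$, and that $\|\br_j\|\ge1/L$ for $i<j\le J$. Then
$\br_i=O_*$, and for $i\le j\le J$ step $j$ is well defined and satisfies
\begin{gather}
 \tfrac12\le\sigma_j\le3,\qquad \|\bd_j\|\le3L^2,\qquad
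 \|\br_{j+1}\|\le2(j+1),\qquad \ell_j=\ell_i+O_*,\notag\\
 \mu\vartheta^2\pi_ja_j=t_j(1+O_*),\qquad
 \br_{j+1}=\br_j-t_jA\bd_j+O_*,\label{eq:rstep}\\
 \min\{\res(x_j),\sqrt2\err(x_j)\}\ge
 \frac{\dist(b^\lo,\R A\ell_i)}{\|b\|}-\frac{O_*}{\vartheta\|b\|}.\label{eq:stag}
\end{gather}
For $i<j\le J$,
\begin{equation}
 \mu\vartheta^2\pi_j=\|\br_j\|^2(1+O_*),\qquad
 \bd_j=\bd_{j-1}+\br_j/\|\br_j\|^2+O_* .
 \label{eq:dstep}
\end{equation}
\end{lemma}

\begin{proof}
We use induction, carrying along the bound $\vartheta\|r_j^\lo\|\le L+5j$. Each
new error is estimated from the stated size bounds, and at most $L$ of them are
added, so the exponent in $O_*$ does not grow with $j$. Note that
$\pi_j=\|r_j\|^2(1+O(NJu))$.

We have $p_j/(\vartheta\pi_j)=\ell_j+\sqrt\mu\,\bd_j$, a vector of norm $1+O_*$.
The block structure gives $\|q_j-Ap_j\|\le7u\|p_j\|$. Thus
$q_j^\lo/(\mu\vartheta\pi_j)$ is within $0.08$ of $A\ell_j/\mu$, which bounds
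$\sigma_j$. Since $u/\sqrt\mu\le\sqrt\mu$, we also have
$q_j^\hi/(\sqrt\mu\,\vartheta\pi_j)=A\bd_j+O_*$. The rounding error in
$\langle q_j,p_j\rangle$ is $O(Nu\|q_j\|\|p_j\|)=\mu\vartheta^2\pi_j^2O_*$. The
stored denominator is therefore $\mu\vartheta^2\pi_j^2(t_j^{-1}+O_*)$, and
\eqref{eq:rstep} follows. The increment of $\br_j$ is less than $2$, because
$\|t_jA\bd_j\|\le\sqrt3\|\bd_j\|_A/(\frac12+\|\bd_j\|_A^2)\le\sqrt{3/2}$. The
increment of $\vartheta r_j^\lo$ is less than $5$.

If $j<J$, then
\[
 \mu\vartheta^2\|r_{j+1}\|^2=\|\br_{j+1}\|^2+\mu\|\vartheta r_{j+1}^\lo\|^2
 =\|\br_{j+1}\|^2(1+O_*).
\]
Divide the direction update by $\vartheta\pi_{j+1}$, after which its rounding
error is $O(u)$. Its high part gives \eqref{eq:dstep} and increases $\|\bd_j\|$
by at most $2L$. Its low part gives $\ell_{j+1}=\ell_j+O_*$.

Finally, the update of the iterate gives
$\mu\vartheta x_j^\lo=(t_i+\cdots+t_{j-1})\ell_i+O_*$. The right side of
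\eqref{eq:stag} is thus a lower bound for $\|(b-Ax_j)^\lo\|/\|b\|$. For the
error, use $\|x_j-A^{-1}b\|_A^2\ge\|(b-Ax_j)^\lo\|^2/(2\mu)$ and
$\|A^{-1}b\|_A^2\le\|b\|^2/\mu$.
\end{proof}

\subsection{A matrix of order four}

\begin{theorem}[Five Lanczos steps and an unbounded CG delay]
\label{thm:four}
There is an absolute constant $c>0$ with the following property. Let $0<\tau<1$.
Let the integer $s$ be sufficiently large in terms of $\tau$, and let $p$ be
sufficiently large in terms of $s$. Put $h=2^{-s}$ and $\mu=u/h$, let $\delta$
be the power of two with $\delta^2/\mu\in\{1,2\}$, and define
\[
 A=\begin{bmatrix}1&\mu-1&0&0\\ \mu-1&1&0&0\\0&0&2\mu&0\\0&0&0&2+\delta\end{bmatrix}.
\]
Then $A$ is representable and positive definite, $u\kappa\le\tau$, and the
following statements hold.
\begin{enumerate}
\item[(i)] For every $b\ne0$, every admissible Lanczos--Galerkin computation has
$\res(x_j)\le\tau$ for some $j\le5$.
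\item[(ii)] For a random right-hand side, with probability at least $0.99$,
round-to-nearest CG has $\res(x_j)\ge c$ and $\err(x_j)\ge c$ for all
$j\le cp/s$.
\end{enumerate}
\end{theorem}

\begin{proof}
The eigenvalues are $\mu$, $2\mu$, $2-\mu$, and $2+\delta$, so $u\kappa\le3h$.
Let $f$ be the quintic with these four roots, the further root $2$, and
$f(0)=1$. Within distance $O(u)$ of the two small eigenvalues, $f=O(u/\mu)$.
Within that distance of the other two, $f=O(u\delta^2/\mu^2)$. Both bounds are
$O(h)$, and \eqref{eq:lanbound} proves (i).

For (ii), constants are absolute, and $o(1)$ refers to $p\to\infty$ with $s$
fixed. It is uniform over the vectors $\xi$ that we retain. Put
$\xi_\pm=(\xi_1\pm\xi_2)/\sqrt2$. In eigenvector coordinates, write
\[
 \xi^\lo=(\xi_+,\xi_3),\qquad \rho=\|\xi^\lo\|,\qquad
 \xi^\hi=(\xi_-,\xi_4)=\eta(\cos\theta,\sin\theta),\qquad \rho^2+\eta^2=1,
\]
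and set
\[
 g=\frac{\delta^2}{\mu}\,\frac{\eta^2\sin^22\theta}{8\rho^2},\qquad
 \sigma=\frac{\xi_+^2+2\xi_3^2}{\rho^2}.
\]
The angle $\theta$ is uniform and independent of $\xi^\lo$. After discarding a
set of probability $0.005$, we may assume that $|\xi_+|$, $|\xi_3|$, $\eta$,
$|\sin4\theta|$, and $|g-\sigma|$ exceed a positive constant.

\emph{The first step.}
Its rounding errors are $O(u)$. With $\bar\lambda=2+\delta\xi_4^2/\eta^2$, we
have $\xi^TA\xi=\eta^2\bar\lambda+O(\mu)$ and
$\|A\xi\|^2=\eta^2\bar\lambda^2+O(\mu)$. Hence
\[
 \|r_1\|^2=\rho^2/\eta^2+O(\mu),\qquad
 p_1=\eta^{-2}(I-A/\bar\lambda)\xi+O(\mu).
\]
Also $\|(A-\bar\lambda I)\xi^\hi\|=\delta|\xi_-\xi_4|/\eta+O(\mu)$. We apply
Lemma~\ref{lem:peak} with $i=1$ and $L=\mu^{-c_1}$, where $c_1>0$ is so small
that each $O_*$ below is at most $\mu^{1/4}$. Put $g_j=2\|\bd_j\|^2$. Then
\[
 \vartheta=1/\rho+o(1),\qquad \ell_1=\xi^\lo/\rho+o(1),\qquad g_1=g+o(1).
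\]
On the high subspace, $A=2I+O_*$. Thus \eqref{eq:rstep} gives
$\|\br_2\|^2=2g_1/(g_1+\sigma_1)^2+o(1)\asymp1$, and the lemma applies with
$J=2$.

\emph{The product errors at steps one and two.}
For representable $x$, put $\varphi(x)=x-\fl((1-\mu)x)$. Suppose that $|x|$ and
$(1-\mu)|x|$ lie in $[2^e,2^{e+1})$. Then $\varphi(x)$ is a multiple of
$2^{e+1}u=2^{e+1}h\mu$ nearest to $\mu x$. Away from ties, this means
\[
 \varphi(x)=\mu x(1+\psi(x)),
\]
where $x(1+\psi(x))$ is $x$ rounded to $s$ bits. In particular, $|\psi|\le h$
and $\psi(2x)=\psi(x)$.

The first two coordinates of $p_1$ are $X+o(1)$. By \eqref{eq:dstep}, those of
$p_2$ are $(\xi_+\|\br_2\|^2/\sqrt2+o(1))/\mu$. Here and below,
\[
 X=\frac{\xi_+}{\sqrt2\,\eta^2},\qquad
 \sigma'=\sigma+\frac{\xi_+^2}{\rho^2}\psi(X),\qquad
 Y=\frac{\xi_+}{\sqrt2}\,\frac{g}{(g+\sigma')^2}.
\]
If $x,x'$ are these two coordinates, the additions in the first two rows of the
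product are exact by Sterbenz's lemma. The two results have sum
$\varphi(x)+\varphi(x')$. Provided that $|X|$ and $|Y|$ stay away from powers of
two and from midpoints between $s$-bit numbers, we obtain
\begin{equation}
 \sigma_1=\sigma'+o(1),\qquad
 \sigma_2-\sigma_1=\frac{\xi_+^2}{\rho^2}\bigl(\psi(Y)-\psi(X)\bigr)+o(1).
 \label{eq:kick}
\end{equation}

Fix $\xi^\lo$, and hence $X$ and $\sigma'$. The retained angles form a bounded
number of intervals. On them $|Y|\asymp1$ and, for small $h$,
\[
 \left|\frac{d\log|Y|}{d\theta}\right|
 =4|\cot2\theta|\,\frac{|\sigma'-g|}{\sigma'+g}\ge c .
\]
The range of $Y$ meets $O(1/h)$ rounding cells, and $|\psi'|\ge c$ inside each.
The event $|\psi(Y)-\psi(X)|<c_2h$ therefore has probability $O(c_2)$ on the
retained set. Choose $c_2$ to make this at most $0.004$. With $s$ fixed, small
neighborhoods of the exceptional values of $X$ and $Y$ have probability at most
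$0.001$. Thus \eqref{eq:kick} gives $|\sigma_2-\sigma_1|\asymp h$ with
probability at least $0.99$.

\emph{The later steps.}
Identify the high subspace with $\mathbb C$. Put $\zeta_1=-1$ and
$\zeta_j=\overline{\bd}_{j-1}\br_j$ for $j\ge2$. While Lemma~\ref{lem:peak}
applies, $\overline{\bd}_j\br_j=1+\zeta_j+O_*$, and therefore
\begin{equation}
 \zeta_{j+1}=\zeta_j+\frac{\sigma_j}{g_j+\sigma_j}+O_*\quad(j\ge1),\qquad
 |\bd_j|=|\bd_{j-1}|\,|1+\zeta_j^{-1}|+O_*\quad(j\ge2).
 \label{eq:zeta}
\end{equation}
Substitution gives $\zeta_2=-g_1/(g_1+\sigma_1)+O_*$, then
$g_2=\sigma_1^2/g_1+O_*$, and then
\[
 \zeta_3=\frac{g_1\sigma_1(\sigma_2-\sigma_1)}{(g_1+\sigma_1)(\sigma_1^2+\sigma_2g_1)}+O_* .
\]
Hence $|\zeta_3|\asymp h$ and $|\br_3|\asymp h$.

Suppose the lemma applies with $J=j$, and $|\zeta_l-\zeta_3|\le|\zeta_3|/2$ for
$3\le l\le j$. Then $|\bd_l|\asymp|\bd_{l-1}|/h$ for these $l$, and
\eqref{eq:zeta} gives
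\[
 |\zeta_{j+1}-\zeta_3|\le\sum_{l=3}^j\frac3{g_l}+O_*=O(h^2)\le\frac{|\zeta_3|}2,
 \qquad
 |\br_{j+1}|=\frac{|\zeta_{j+1}|}{|\bd_j|}\ge h^{2j}.
\]
The induction continues while $h^{2j}\ge1/L$, which covers all $j\le cp/s$.
Since $\dist(\xi^\lo,\R A\xi^\lo)\ge|\xi_+\xi_3|/2$, statement (ii) follows from
\eqref{eq:stag}.
\end{proof}

In particular, \eqref{eq:lanbound} is false for CG, whatever function of $N$ and
$k$ is used for $\Theta$. Models with intervals of width comparable to $u\|A\|$,
as in the experiments of Greenbaum and Strako\v{s} \cite{GS}, can therefore
underestimate the CG iteration count by an arbitrarily large factor.

\subsection{An exponential delay with polynomial precision}

The preceding delay is linear in $p$. To enlarge it, we let one product error
act on many widely separated eigenvalues. The later product errors must now be
much smaller than the first. We achieve this with a sequence of blocks whose
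errors reinforce one another on the initial vector and cancel in a telescoping
sum afterwards.

\begin{theorem}[An exponential CG delay]
\label{thm:exp}
There are absolute constants $c,C>0$ with the following property. Let $m\ge2$ be
an integer, let $0<\tau\le1/2$, and let $p\ge Cm^2(m+\log(1/\tau))$. There is a
representable positive definite matrix $A$ with $u\kappa\le\tau$ for which the
following statements hold.
\begin{enumerate}
\item[(i)] For every $b\ne0$, every admissible Lanczos--Galerkin computation has
$\res(x_j)\le\tau$ for some $j\le Cm\log(m/\tau)$.
\item[(ii)] For a representable $b$ given in the proof, round-to-nearest CG has
$\res(x_j)\ge c$ and $\err(x_j)\ge c$ for all $j\le2^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $m$ exceeds a large absolute constant. With $C_1$ large, put
\begin{gather*}
 n=m+1,\qquad K=2^m,\qquad M=K^4,\qquad h=2^{-\lceil C_1(m+\log(1/\tau))\rceil},\\
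 \nu=u/h,\qquad \mu=2M\nu,\qquad \Gamma=h^{-4},\qquad L=\Gamma^n,\qquad k_l=(M+l)^2.
\end{gather*}
Let $D=\diag(\lambda_1,\ldots,\lambda_n)$ with $\lambda_i=\Gamma^{i-n}$, and define
\[
 A=\diag(A_1,\ldots,A_M,D),\qquad
 A_l=\begin{bmatrix}1-k_{l-1}\nu&k_l\nu-1\\k_l\nu-1&1-k_{l-1}\nu\end{bmatrix}.
\]
The vector $(1,1)^T$ is an eigenvector of $A_l$ with eigenvalue
$\mu_l=(2M+2l-1)\nu\in[\mu,2\mu]$. These vectors span the low subspace. The
other eigenvalue of $A_l$ lies in $[2-4M\mu,2]$. Thus $u\kappa\le h$. The
hypothesis on $p$ ensures that $(3L)^{n+1}\le\mu^{-1/3}$, and that each $O_*$
below is negligible compared with every fixed power of $1/L$ that occurs.

\emph{Lanczos.}
Let $Q(\lambda)=(1-\lambda/2)\prod_i(1-\lambda/\lambda_i)$ and
\[
 f(\lambda)=\bigl[(1-2\lambda/(3\mu))\,Q(\lambda)^2\bigr]^{d},
 \qquad d=\lceil C_2\log(m/\tau)\rceil .
\]
Its degree is $k=d(2n+3)$. Choose $C_2$ so that $2\sqrt{k+1}(2/3)^d\le\tau/2$,
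and then $C_1$ so that $\Theta u\kappa\le\tau/4$ in Lemma~\ref{lem:lan}. The
intervals in \eqref{eq:lanbound} then have radius at most $\mu/2$. Those around
the low eigenvalues lie in $[\mu/2,5\mu/2]$, where $|Q|\le1$. On the others,
$|Q|\le\mu(3L)^{n+1}\le\mu^{2/3}$. Hence $|f|\le(2/3)^d$ on all of them, and (i)
follows.

\emph{The right-hand side.}
Let both coordinates of $b$ in block $l$ equal $1+h+(-1)^l2u$. Let the
coordinate belonging to $\lambda_i$ be the power of two whose square lies in
$[1,4)\cdot M\mu/(n\lambda_i)$. The two rows of each block perform the same
operations on equal inputs, up to the order of one addition. The two coordinates
of a block therefore remain equal in every CG vector. We may thus regard
$\br_j$ and $\bd_j$ as vectors in $\R^n$, on which $A$ acts as $D$.

Start Lemma~\ref{lem:peak} at index $0$. Then $\vartheta\|b\|=1+O_*$,
$\lambda_i\bd_0(i)^2\asymp1/n$, and $t_0\asymp1$. Put $E_j=\br_j^TD^{-1}\br_j$.
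From \eqref{eq:rstep} and $t_j\|\bd_j\|_D\le1$, we obtain
\begin{equation}
 \br_1(i)^2/\lambda_i\asymp1/n,\qquad E_j=O(j^2).
 \label{eq:energy}
\end{equation}
We will prove that $\|\br_j\|\ge1/L$ for $1\le j\le K$. Statement (ii) then
follows from \eqref{eq:stag}, because $b^\lo$ has nearly equal weights on
eigenvalues that are equally spaced across $[\mu,2\mu]$. The case $j=1$ follows
from \eqref{eq:energy}. Assume the claim through $J$, where $1\le J<K$.

\emph{Ordering of the block coordinates.}
Write $p_j(l)$, $q_j(l)$, and $r_j(l)$ for the common coordinates in block $l$.
We claim that
\begin{equation}
 p_j(1)>p_j(2)>\cdots>p_j(M)\qquad(1\le j\le J).
 \label{eq:order}
\end{equation}
We have $q_j(l)=(\mu_l+O(u))p_j(l)$ and $u/\mu=h/(2M)$. Lemma~\ref{lem:peak}
gives
\[
 a_jq_j(l)=(1+h)\,t_j\bigl(\mu_l/\mu+O(h/M)\bigr).
\]
The numbers $\mu_l/\mu$ have spacing $1/M$. Summing the residual updates
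therefore gives
\[
 r_j(l)-r_j(l+1)\ge t_0/(2M)-O_*\ge c/M\qquad(j\ge1).
\]
The numbers $y_j(l)=p_j(l)\pi_0/\pi_j=1+h+O_*$ satisfy
\[
 y_j(l)=y_{j-1}(l)+r_j(l)\pi_0/\pi_j+O(u),\qquad \pi_0/\pi_j\ge\mu/(5K^2).
\]
At each step, $y_j(l)-y_j(l+1)$ thus increases by at least $cu/(hK^2)-O(u)$,
which exceeds $4u$. Its initial value is $\pm4u$, and \eqref{eq:order} follows.

\emph{The product errors.}
Put $\varphi_k(x)=x-\fl((1-k\nu)x)$. By Sterbenz's lemma,
$q_j(l)=\varphi_{k_l}(p_j(l))-\varphi_{k_{l-1}}(p_j(l))$. Hence
\begin{equation}
 \sum_{l=1}^Mq_j(l)=\varphi_{k_M}(p_j(M))-\varphi_{k_0}(p_j(1))
 +\sum_{l=1}^{M-1}\bigl[\varphi_{k_l}(p_j(l))-\varphi_{k_l}(p_j(l+1))\bigr].
 \label{eq:telescope}
\end{equation}
All the $p_j(l)$ equal $X(1+O_*)$, where $X=p_j(1)>0$. The two end terms
contribute $3M^2\nu X+O(uX)$, and each bracket is $O(uX)$.

At $j=0$, the number $\varphi_k(p_0(l))/(2u)$ is the integer nearest to
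$k/(2h)+k/2+(-1)^lk\nu$. Since $k_l$ has the parity of $l$, the bracket equals
$-2u$ for odd $l$ and zero for even $l$. The brackets sum to $-Mu$.

For $j\ge1$, at most two brackets are nonzero. Suppose first that all the
numbers $p_j(l)$ and $(1-k\nu)p_j(l)$, $1\le k\le4M^2$, lie in one interval
$[2^e,2^{e+1})$. There $\varphi_k(x)$ is a multiple of $2^{e+1}u$ nearest to
$k\nu x$. It changes only at odd multiples of $2^eh/k$. Distinct points of this
form, over all these $k$, are at least $2^eh/(16M^4)$ apart. Thus
$[p_j(M),p_j(1)]$ contains at most one. By \eqref{eq:order}, that point belongs
to at most two of the intervals $[p_j(l+1),p_j(l)]$. In the remaining case,
$X=2^e(1+O_*)$ for some $e$. Then $p_j(l)-k\nu2^e$ is representable and lies
within $2^euO_*$ of $(1-k\nu)p_j(l)$. So $\varphi_k(p_j(l))=k\nu2^e$ for every
$l$, and all brackets vanish.

Since $\sigma_j=\sum_lq_j(l)/(\mu MX)+O_*$, equation \eqref{eq:telescope} gives,
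with $\varkappa=u/\mu=h/(2M)$,
\begin{equation}
 \sigma_1-\sigma_0\asymp\varkappa,\qquad
 \sigma_{j+1}-\sigma_j=O(\varkappa/M)\quad(1\le j<J).
 \label{eq:sigmas}
\end{equation}

\emph{A transported quadratic form.}
Let $\omega=c_1\varkappa/n$, with $c_1>0$ a small absolute constant, and put
$I_i=[(1+\omega)\lambda_i,(1+2\omega)\lambda_i]$. For $\lambda\in I_i$, let
$G=(\lambda I-D)^{-1}$ and define
\begin{gather*}
 H_j=\begin{bmatrix}\br_j^TG\br_j&\br_j^TDG\bd_j+\frac12\\[2pt]
 \br_j^TDG\bd_j+\frac12&\lambda\bd_j^TDG\bd_j+\sigma_j\end{bmatrix},\\
 \Psi_j=\begin{bmatrix}1&-t_j\\0&1\end{bmatrix},\qquad
 \Phi_j=\begin{bmatrix}1&0\\ \lambda/\|\br_{j+1}\|^2&1\end{bmatrix}\Psi_j .
\end{gather*}
Use $DG=\lambda G-I$, the definition of $t_j$, and \eqref{eq:rstep}. Up to
$O_*$, the $(1,1)$, $(1,2)$, and $(2,2)$ entries of $\Psi_jH_j\Psi_j^T$ are
\begin{equation}
 \br_{j+1}^TG\br_{j+1},\qquad \br_{j+1}^TDG\bd_j-\tfrac12,\qquad
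 \lambda\bd_j^TDG\bd_j+\sigma_j .
 \label{eq:half}
\end{equation}
The second factor of $\Phi_j$ and \eqref{eq:dstep} replace $\bd_j$ by
$\bd_{j+1}$ and $-\frac12$ by $\frac12$. Thus
\begin{equation}
 H_{j+1}=\Phi_jH_j\Phi_j^T+(\sigma_{j+1}-\sigma_j)e_2e_2^T+O_*\qquad(j<J).
 \label{eq:lax}
\end{equation}

We have $\det\Phi_j=1$, and $\br_0=O_*$ gives $\det H_0=-\frac14+O_*$. Therefore
\[
 \det H_1=-\tfrac14+(\sigma_1-\sigma_0)\,\br_1^TG\br_1+O_* .
\]
The $i$th diagonal entry of $DG$ lies in $[1/(2\omega),1/\omega]$, and the
others have modulus at most $2$. By \eqref{eq:energy},
\[
 \br_1^TG\br_1\ge c/(c_1\varkappa)-O(1),\qquad |\br_j^TG\br_j|\le E_j/\omega .
\]
For small $c_1$, it follows that $H_1\succ0$ and $\det H_1\ge2$.

Any $H\succ0$ of order two with $\det H\ge1$ satisfies
$e_2e_2^T\preceq H_{11}H$ and $I\preceq\|H\|H$. Together with
\eqref{eq:sigmas} and \eqref{eq:lax}, this gives inductively
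\[
 H_{j+1}\succeq\bigl(1-O(nK^2/M)\bigr)\Phi_jH_j\Phi_j^T\qquad(1\le j<J).
\]
The product of the scalar factors is $1-O(n/K)\ge3/4$, so $\det H_j\ge1$
throughout.

Put $w_0=e_2$ and $w_{j+1}=\Phi_jw_j$. The adjugate is linear on matrices of
order two, so \eqref{eq:lax} gives
\[
 w_1^T\operatorname{adj}(H_1)w_1=(H_0)_{11}+(\sigma_1-\sigma_0)t_0^2+O_*=O(\varkappa).
\]
Hence $w_J^TH_J^{-1}w_J=O(\varkappa)$. Now $R(\lambda)=e_1^T\Psi_Jw_J$ is a
polynomial of degree at most $J$, with $|R(0)|=t_0+\cdots+t_J\ge c$. The
Cauchy--Schwarz inequality and \eqref{eq:half} give
\begin{equation}
 R(\lambda)^2\le(w_J^TH_J^{-1}w_J)(\Psi_JH_J\Psi_J^T)_{11}
 \le CnE_{J+1}+O_*\qquad(\lambda\in I_1\cup\cdots\cup I_n).
 \label{eq:Rbound}
\end{equation}

\emph{Counting roots.}
Suppose that $|R|<|R(0)|/2$ on all the $I_i$. Let $Z_i$ count the complex roots
of $R$ with modulus at most $\Gamma^{1/2}\lambda_i$, and put $Z_0=0$. Choose
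$\lambda\in I_i$ at distance at least $\omega\lambda_i/(2K)$ from every root.
Put $S=5K/\omega$, so that $S\le\Gamma^{1/2}-1$. In the product
$|R(\lambda)/R(0)|=\prod_\theta|1-\lambda/\theta|$, each root counted by
$Z_{i-1}$ contributes at least $S$. Each further root counted by $Z_i$
contributes at least $1/S$. The remaining roots together contribute at least
$(1-2\Gamma^{-1/2})^K\ge1/2$. Consequently $Z_i>2Z_{i-1}$ for every $i$, and
$Z_n\ge2^n-1>J$. This is impossible.

Equation \eqref{eq:Rbound} therefore gives $E_{J+1}\ge c/n$. Hence
$\|\br_{J+1}\|^2\ge c\lambda_1/n\ge L^{-2}$, which completes the induction.
\end{proof}

The matrices $H_j$ are modeled on the spectral-parameter invariants of the
discrete Neumann system of Moser and Veselov \cite{MV}. The use of a graded
spectrum to force a high degree, here and in the next section, follows the idea
of \cite{MMS}.

\section{Systems on which Lanczos is slower}

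The CG errors used above come from cancellation in the matrix-vector product.
They are absent for diagonal matrices. Lanczos still suffers cancellation when
it subtracts a large shift, and this confines the coordinates of $z_2$ to a
coarse lattice. For a typical right-hand side, the pair of coordinates belonging
to a repeated eigenvalue cannot keep its direction. The two coordinates then
supply independent bounded solutions of the three-term recurrence.

\begin{theorem}[A superpolynomial Lanczos delay on a diagonal matrix]
\label{thm:diag}
Let $m\ge2$ be an integer, let $0<\tau<1$, and let $p$ be sufficiently large in
terms of $m$ and $\tau$. There is a representable positive diagonal matrix $A$,
of order depending only on $m$, with $u\kappa\le\tau$, for which the following
statements hold.
\begin{enumerate}
\item[(i)] For every $b\ne0$, every admissible CG computation has
$\res(x_j)\le\tau$ for some $j\le10m^2+3$.
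\item[(ii)] For a random right-hand side, with probability at least $0.99$,
every faithful Lanczos--Galerkin computation has $\res(x_j)\ge1/2$ and
$\err(x_j)\ge1/2$ for all $j<2^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $n=5m^2+1$, $K=2^m$, $\Lambda=1/u$, and
$\gamma=2^{\lfloor p/(2(K+n+1))\rfloor}$. Let $\Gamma$ be a power of two that is
large in terms of $m$ and $\tau$, and let $\lambda_i=\Gamma^i$. Define
\[
 A=\diag\bigl(\lambda_1I_{N_0},\ \lambda_1I_2,\ldots,\lambda_nI_2,\
 \Lambda,\ \Lambda+\gamma,\ldots,\Lambda+K\gamma\bigr).
\]
Choose $N_0=N_0(m)$ so that the first $N_0$ coordinates of $\xi$ have norm at
least $0.9$ with probability at least $0.999$. For large $p$,
$u\kappa\le2/\Gamma\le\tau$.

In this proof, constants depend only on $m$, except in $O_\Gamma(\cdot)$. The
symbol $o(1)$ refers to $p\to\infty$ with $m$ and $\Gamma$ fixed. It is uniform
over the rounding errors and the retained vectors $\xi$. Note that
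$\gamma\to\infty$ and $\gamma^{K+n+1}\le\Lambda^{1/2}$.

For (i), apply Lemma~\ref{lem:cgdiag} to
\[
 f(\lambda)=(1-\lambda/\Lambda)^{n+1}\prod_{i=1}^n(1-\lambda/\lambda_i),
\]
which has degree $10m^2+3$. The relevant points near $\lambda_i$ lie within
$O_\Gamma(\sqrt u)$ of it, and there $f=O_\Gamma(\sqrt u)$. The others lie
within $O(\gamma)$ of $\Lambda$, where $f=O(\gamma^{n+1}/\Lambda)$. The
resulting residual bound is $o(1)$.

For (ii), call the last $K+1$ coordinates high and the others low. Put
\[
 \rho=\|\xi^\lo\|,\qquad \eta=\|\xi^\hi\|,\qquad
 \bar\lambda=\langle\xi^\lo,A\xi^\lo\rangle/\rho^2,\qquad
 I_i=[\lambda_i-1,\lambda_i+1].
\]
With probability at least $0.995$, the first $N_0$ coordinates have norm at
least $0.9$ and every coordinate has modulus at least $c$. Retain these $\xi$.
For large $\Gamma$, they satisfy $|\bar\lambda-\lambda_i|\ge c\Gamma^n$ for
every $i$.

\emph{The first two steps.}
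We have $A=\Lambda\Pi+O(\gamma)$, where $\Pi$ projects onto the high
coordinates. For $\Lambda\Pi$ and the starting vector $\xi$, exact Lanczos gives
\[
 \alpha_1=\Lambda\eta^2,\qquad \beta_2=\Lambda\rho\eta,\qquad
 \alpha_2=\Lambda\rho^2,\qquad v_2^\lo=-(\eta/\rho)\xi^\lo .
\]
Since $\beta_2\asymp\Lambda$, the computation through $z_2$, scaled by
$\Lambda$, is a Lipschitz function of the data and the errors. The displayed
values are thus correct to relative error $o(1)$ for $A$. The computed
$\alpha_1,\alpha_2,\beta_2,z_2$ differ by $O(u\Lambda)=O(1)$ from their exact
values for $A$ and $\xi$.

The exact Ritz values at step two are $\theta_1=O(\gamma)$ and
$\theta_2=\Lambda+O(\gamma)$. The orthogonality relation
$\xi^T(A-\theta_1I)(A-\theta_2I)^2\xi=0$, divided by $\Lambda^2$, gives
$\theta_1=\bar\lambda+O(\gamma^2/\Lambda)$. Let a superscript $(i)$ select the
two coordinates of the block $\lambda_iI_2$, and put
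$s_i=(\bar\lambda-\lambda_i)/(\rho\eta)$. The computed quantities then satisfy
\begin{equation}
 z_2^{(i)}=s_i\xi^{(i)}+O(1),\qquad
 \beta_3P_2(\lambda)=s_i+O(1),\qquad
 P_1(\lambda)=-\frac\eta\rho+o(1)\qquad(\lambda\in I_i).
 \label{eq:two}
\end{equation}

Each low coordinate of $z_2$ is the difference of two representable numbers.
Both equal $-\Lambda\rho\eta(1+o(1))$ times the corresponding coordinate of
$\xi$. The subtraction is exact, and both operands have modulus at least $c2^p$.
Hence $z_2^{(i)}\in\epsilon_0\mathbb Z^2$, where $\epsilon_0>0$ is a power of
two depending only on $m$.

Condition on everything except the direction of $\xi^{(i)}$, which is uniform on
the circle. This fixes $R=|s_i|\|\xi^{(i)}\|\ge c\Gamma^n$. There are $O(R)$
lattice points $z$ with $\|z\|=R+O(1)$. Write $\wedge$ for the determinant of
two plane vectors. For each such $z$, the event $|z\wedge\xi^{(i)}|<c_1$ has
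probability $O(c_1/R)$. Choose $c_1=c_1(m)$ so that the union of these events
over $z$ and $i$ has probability at most $0.005$. Outside this union, every
faithful computation has
\begin{equation}
 |z_2^{(i)}\wedge\xi^{(i)}|\ge c_1\qquad(1\le i\le n).
 \label{eq:lattice}
\end{equation}

\emph{The induction.}
We prove, for $j\le K$, that the recurrence does not end and that
\begin{equation}
 \beta_{j+1}=o(\Lambda)\quad(j\ge2),\qquad
 |P_j(\lambda)|\le C\|v_{j+1}^{(i)}\|\quad(\lambda\in I_i,\ 1\le i\le n).
 \label{eq:induct}
\end{equation}
The cases $j=0,1$ follow from the formulas above. Let $j\ge2$, and assume
\eqref{eq:induct} for smaller indices.

We first bound $\beta_{j+1}$, and may assume for this purpose that it is
positive. Lemma~\ref{lem:lan} supplies a model with
$\|\widehat A-I\otimes A\|=O(1)$. Put $B_l=\beta_2\cdots\beta_{l+1}$, so that
$\chi_l=B_lP_l$ is monic. By orthogonality,
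$B_l=\|\chi_l(\widehat A)\widehat v_1\|$ is the least value of this norm among
monic polynomials of degree $l$. Define
\[
 S_{2d}=\Lambda^d\gamma^d,\qquad S_{2d+1}=\Lambda^{d+1}.
\]
The trial polynomial
$\lambda^{\lfloor j/2\rfloor}(\lambda-\Lambda)^{\lceil j/2\rceil}$ gives
$B_j=O_\Gamma(S_j)$.

For a lower bound, let $l=j-1$, and suppose that $a$ roots of $\chi_l$ are less
than $\Lambda/2$. Some point of $I_1$ is at distance at least $1/K$ from all the
roots. There $|\chi_l|\ge c\Lambda^{l-a}$ and $P_l=O(1)$, so
$B_l\ge c\Lambda^{l-a}$. Also, one of the $K+1$ high eigenvalues, say
$\lambda_*$, is at distance at least $\gamma/2$ from all the roots. Its
coordinate vector $e_*$ in the first copy satisfies
$\|(\widehat A-\lambda_*I)e_*\|=O(1)=o(\gamma)$ and
$|e_*^T\widehat v_1|\ge c$. The spectral projection of $\widehat v_1$ for
$[\lambda_*-\gamma/4,\lambda_*+\gamma/4]$ therefore has norm at least $c$. Hence
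$B_l\ge c\Lambda^a\gamma^{l-a}$. Whatever the value of $a$, these two bounds
give $B_l\ge cS_l$. The ratio $S_j/S_{j-1}$ equals $\gamma^d$ for $j=2d$ and
$\Lambda\gamma^{-d}$ for $j=2d+1$. Since $d\ge1$, we obtain
$\beta_{j+1}=B_j/B_{j-1}=o(\Lambda)$.

Now fix $i$ and $\lambda\in I_i$. Write $X_j=v_j^{(i)}$, interpret
$\beta_{j+1}X_{j+1}$ as zero if $\beta_{j+1}=0$, and put
\[
 W_j=\beta_{j+1}X_{j+1}\wedge X_j,\qquad
 U_j=\beta_{j+1}\bigl(P_j(\lambda)X_j-P_{j-1}(\lambda)X_{j+1}\bigr).
\]
Since $X_2=-(\eta/\rho)\xi^{(i)}+o(1)$, equations \eqref{eq:lattice} and
\eqref{eq:two} give $|W_2|\ge c$ and $U_2=O(1)$. The terms containing $s_i$
cancel in $U_2$. For $j\ge3$, the rounding errors in \eqref{eq:lanczos} are
componentwise, so
\[
 \beta_{j+1}X_{j+1}=(\lambda_i-\alpha_j)X_j-\beta_jX_{j-1}+f_j,\qquad
 f_j=O\bigl(u(\lambda_i+\beta_j+\beta_{j+1})\bigr)=o(1).
\]
Here $\alpha_jX_j$ has been bounded by the other terms of the recurrence.
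Together with \eqref{eq:poly}, this yields
\[
 W_j=W_{j-1}+f_j\wedge X_j,\qquad
 U_j=U_{j-1}+P_{j-1}(\lambda)\bigl((\lambda-\lambda_i)X_j-f_j\bigr).
\]
Thus $|W_j|\ge c$, so $\beta_{j+1}>0$, and $U_j=O(1)$. The identity
$X_{j+1}\wedge U_j=P_j(\lambda)W_j$ completes the proof of \eqref{eq:induct}.

\emph{Counting roots.}
Suppose that $\err(x_j)\le3/4$ for some $1\le j<K$. Since
$\|A^{-1}b\|_A\le\Gamma^{-1/2}\|b\|$, we have
$\|(b-Ax_j)^{(i)}\|\le\Gamma^{(i-1)/2}\|b\|$. Equations \eqref{eq:lanres} and
\eqref{eq:induct} then give
\begin{equation}
 |P_j(\lambda)/P_j(0)|\le C\Gamma^{(i-1)/2}\qquad(\lambda\in I_i).
 \label{eq:small}
\end{equation}
The roots of $P_j$ are positive. Let $Z_i$ count those that are at most
$\Gamma^{i+1/2}$, and put $Z_0=0$ and $d_i=Z_i-Z_{i-1}$. Evaluate
\eqref{eq:small} at a point whose distance from every root is at least $1/K$. A
root counted by $d_l$, $l<i$, contributes a factor of at least
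$\Gamma^{i-l-1/2}/2$. A root counted by $d_i$ contributes at least
$\Gamma^{-i-1/2}/K$, and a larger root contributes at least $1/2$. All the
exponents are multiples of $1/2$. For large $\Gamma$, their comparison gives
\[
 (2i+1)d_i\ge\sum_{l<i}d_l\bigl(2(i-l)-1\bigr)-(i-1).
\]
If $d_1\ge1$, it follows that $(2n+1)d_i\ge\sum_{l<i}d_l(i-l-1)$. Summing over
$a<i\le a+5m$, where $1\le a\le n-5m$, gives
\[
 Z_{a+5m}-Z_a\ge\frac{5m(5m-1)}{2(2n+1)}\,Z_a\ge Z_a .
\]
Then $Z_n\ge2^m>j$, which is impossible.

Hence $d_1=0$, and every eigenvalue of $T_j$ exceeds $\Gamma^{3/2}$. In
\eqref{eq:solve} we have $\|E\|=O(1)$, so $x_j=O(\Gamma^{-3/2})$. The component
of $b$ in the eigenspace of $\Gamma$ has norm at least $0.9-o(1)$. Thus
$\err(x_j)\ge0.9-O(\Gamma^{-1/2})-o(1)$, contrary to our supposition. We
conclude that $\err(x_j)>3/4$ for all $j<K$. Finally,
\[
 \res(x_j)\ge\frac{\Gamma^{1/2}\|A^{-1}b\|_A}{\|b\|}\err(x_j)
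 \ge\tfrac34\bigl(0.9-o(1)\bigr)>\tfrac12 .\qedhere
\]
\end{proof}

The proof never identifies an individual rounding decision. It uses only the
spacing of the floating-point numbers in the second subtraction. The conclusion
therefore also holds for directed rounding and for every realization of
stochastic rounding.

\section{Conclusions}

For the standard recurrences and the number of steps needed to reach a fixed
relative residual, the answer to Problem~2.16 of \cite{Simons} is negative in
both directions. This remains so however small $u\kappa$ is required to be, and
even when the faster method must succeed for all right-hand sides and all
admissible errors. In Theorems~\ref{thm:four} and~\ref{thm:diag}, the slower
method stagnates for most right-hand sides, in the energy norm as well as in the
residual.

The proofs explain why a shared spectral enclosure, such as that of
\cite[Proposition~4]{Sinha}, does not lead to comparable iteration counts. The
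enlarged models spread different parts of the spectrum. Lanczos has intervals of
absolute width about $u\|A\|$. CG can do much better than this at small
eigenvalues and much worse at large ones.

Two questions remain. Our matrices have $\log\kappa$ asymptotic to $\log(1/u)$,
and we do not determine the largest separation that is possible when
$\kappa\le u^{-\theta}$ for a fixed $\theta<1$. Also, the construction in
Theorem~\ref{thm:diag} uses more bits than the number of steps by which it
delays Lanczos. We do not know whether that direction can be realized with
precision polynomial in $m$, as in Theorem~\ref{thm:exp}.

\end{document}
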